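\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Global Minimization of the Euler Elastica Model\\ below a Sharp Uniqueness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Euler elastica (EE) denoising model, with weights $a$ on length and $b$ on squared curvature, is nonconvex, and the convergence theory of its fast solvers stops at critical points. We study the global minimizers of the relaxed model on the plane for nonnegative, compactly supported Lipschitz images $f$. Suppose that $8b\Lip(f)\le\lambda a^2$ with $\lambda<1$, and that the oscillation of $f$ at the scale $\sqrt{b/a}$ is sufficiently small, depending on $\lambda$. We prove that the minimizer is then unique, is Lipschitz, and obeys a comparison principle, and that the roto-translational convex relaxation returns it exactly. Both hypotheses hold, whatever the contrast of $f$, once $b\Lip(f)/a^2$ is below an absolute constant. The factor $8$ is sharp: for every $\Lambda>1$ there are smooth images of arbitrarily small contrast, with $8b\Lip(f)\le\Lambda a^2$, for which both uniqueness and exactness fail. Under the two hypotheses, a convex quadratic program with $O(h^{-4})$ unknowns computes the global minimizer on a grid of size $h$ with $L^2$ error $O(h^{1/3})$.
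\end{abstract}

\noindent\textbf{Key words.} Euler elastica; Global minimizer; Uniqueness; Comparison principle; Convex relaxation

\noindent\textbf{MSC codes.} 49Q10; 49J45; 65K10; 68U10

\section{Introduction}

We study the global minimizers of the Euler elastica (EE) model for denoising a planar image $f$, namely
\begin{equation}\label{eq:EE}
\min_u\ \int_{\R^2}\Big(a+b\Big(\dv\frac{\nabla u}{|\nabla u|}\Big)^2\Big)|\nabla u|\,dx+\frac12\int_{\R^2}(u-f)^2\,dx ,
\end{equation}
with $a,b>0$. The regularizer \cite{Mumford,MasnouMorel,CKS} charges each level line for its length and its bending. For $b=0$ one obtains the total variation model. Its solution is unique, depends monotonically on $f$, and can be found by convex optimization. For $b>0$ the energy is not convex, and none of these properties is evident.

Most work on \eqref{eq:EE} concerns descent and splitting methods. These include gradient flows \cite{CKS,Ringholm}, the augmented Lagrangian method of Tai, Hahn, and Chung \cite{THC}, the operator splitting of Deng, Glowinski, and Tai \cite{DGT}, and the penalty method of He, Wang, and Chen \cite{HWC}. Liu, Sun, Tai, Wang, and Chang \cite{HALM} wrote the gradient as a magnitude times a unit vector and obtained a fast hybrid alternating minimization (HALM) algorithm. They proved that its iterates converge to a critical point of a penalized discrete energy. Recent related methods appear in \cite{Su,ShiTai}.

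A second line of work concerns relaxation. The lower semicontinuous envelope of the EE energy was studied in \cite{BDP,AM,MN}. Schoenemann, Kahl, Masnou, and Cremers \cite{SKMC} proposed a linear programming relaxation on pairs of line segments. Bredies, Pock, and Wirth \cite{BPW} introduced a convex relaxation, which Chambolle and Pock \cite{CP} rewrote in the space of positions and orientations. The latter authors proved that it gives the correct energy to characteristic functions of $C^2$ sets. In general it lies below the EE energy, because it allows curves to cross. For a single clamped curve, Miura \cite{Miura} obtained uniqueness results in the limit of small bending weight.

Although these methods perform well, they leave a basic question unanswered. A critical point need not be a global minimizer, and the solution of a convex relaxation need not solve \eqref{eq:EE}. We know of no earlier uniqueness or comparison theorem for \eqref{eq:EE} that covers a general class of images. Nor do we know such a class on which an algorithm of polynomial size was shown to approximate the global minimizer.

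This paper provides both and locates the threshold at which uniqueness is lost. As usual, \eqref{eq:EE} is understood in its relaxed form. Let $f\ge0$ have compact support, let $0<\lambda<1$, and assume that
\begin{align}
&8b\Lip(f)\le\lambda a^2,\label{eq:H1}\\
&|f(x)-f(y)|\le\eps(\lambda)\,a^{3/2}b^{-1/2}\qquad\text{whenever }|x-y|\le\sqrt{b/a},\label{eq:H2}
\end{align}
where $\eps(\lambda)>0$ depends only on $\lambda$. Theorem~\ref{thm:main} shows that the minimizer is unique, inherits the modulus of continuity of $f$, and depends monotonically on $f$ within this class. It is also the solution of the convex problem of \cite{BPW,CP}. Both conditions hold if $b\Lip(f)\le c_0a^2$ for an absolute constant $c_0$, so every such Lipschitz image is covered for small $b$. Theorem~\ref{thm:sharp} shows that uniqueness and exactness fail for some images if any $\lambda>1$ is allowed in \eqref{eq:H1}, however small the constant in \eqref{eq:H2} is taken. Theorem~\ref{thm:alg} gives a convex algorithm and an error estimate under \eqref{eq:H1}--\eqref{eq:H2}.

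The threshold has a simple origin. Small displacements of a straight level line are governed by the operator $2b\partial_s^4-a\partial_s^2+V$, where $|V|\le\Lip(f)$. For constant $V>0$, it is a product of two real second-order operators exactly when $8bV\le a^2$. This factorization, and the number $1/8$, are familiar from the extended Fisher--Kolmogorov equation \cite{PT,BFS}. We combine it with Moreau's decomposition, as used for higher-order equations in \cite{GGS}, and with the cut-and-paste principle of Aubry--Mather theory \cite{Bangert}. The main step is a localized surgery that lowers the energy whenever two curves meet without coinciding. It replaces the submodularity of the perimeter in the level-set theory of total variation denoising \cite{CCCNP}.

Section~\ref{sec:model} sets up the model in terms of closed curves, and Section~\ref{sec:uncross} proves that minimizing curves do not cross. Section~\ref{sec:main} derives the main theorem. Section~\ref{sec:sharp} shows that the threshold is sharp, and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:concl} lists the limitations and open questions.

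\section{Model reformulation and relaxation}\label{sec:model}

In this section, we define the relaxed and the convexified EE models and relate them to closed curves. We write $\|\cdot\|$ for the norm of $L^2(\R^2)$.

\subsection{Relaxed and convexified models}

For $v\in C_c^2(\R^2)$, let $F(v)$ be the first integral in \eqref{eq:EE}, with integrand zero where $\nabla v=0$. For $v\in L^2(\R^2)$, put
\[
\bar F(v)=\inf\big\{\liminf_j F(v_j):\ v_j\in C_c^2,\ v_j\to v\text{ in }L^1_{\rm loc}\big\},\qquad
E_f(v)=\bar F(v)+\tfrac12\|v-f\|^2 .
\]
The functional $\bar F$ is lower semicontinuous and dominates $a$ times the total variation. Hence $E_f$ has a minimizer for every $f\in L^2$.

For $\xi=(\xi^x,\xi^\theta)\in\R^2\times\R$, let $\mathcal H(\theta,\xi)=a|\xi^x|+b(\xi^\theta)^2/|\xi^x|$ if $\xi^x$ is a positive multiple of $(\cos\theta,\sin\theta)$. Set $\mathcal H(\theta,0)=0$, and $\mathcal H=+\infty$ in all other cases. The convex relaxation of \cite{BPW,CP} is
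\[
F_c(v)=\inf\Big\{\int_{\R^2\times\mathbb S^1}\mathcal H(\theta,\sigma):\ \dv\sigma=0,\ \int_{\mathbb S^1}\sigma^x=(D_2v,-D_1v)\Big\},
\]
where $\sigma$ ranges over finite vector measures. We put $E_f^c(v)=F_c(v)+\frac12\|v-f\|^2$. The functional $F_c$ is convex and lower semicontinuous in $L^1_{\rm loc}$, by the argument of \cite[Section 2]{CP}. Lifting the level lines gives $F_c\le F$ on $C_c^2$, and therefore $F_c\le\bar F$.

Measure lengths in units of $2\sqrt{b/a}$ and gray values in units of $a^{3/2}/(4b^{1/2})$. This multiplies the energies by a constant and leads to
\begin{equation}\label{eq:norm}
a=2,\qquad b=\tfrac12 .
\end{equation}
We use \eqref{eq:norm} in all lemmas and proofs. Condition \eqref{eq:H1} then reads $\Lip(f)\le\lambda$.

\subsection{Systems of closed curves}

A \emph{curve} is a closed oriented $W^{2,2}$ immersion $\gamma$, normally parametrized by arclength. Its tangent $T$, right-hand normal $\nu$, and curvature $\kappa$ satisfy $T'=-\kappa\nu$. We denote its winding number by $I_\gamma$ and its energy by
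\[
W(\gamma)=\int_\gamma\big(2+\tfrac12\kappa^2\big)\,ds .
\]
A \emph{system} $\Gamma$ is a finite, possibly empty, list of curves. Crossings and repetitions are allowed, and $W(\Gamma)$ and $I_\Gamma$ are defined by summation. A \emph{regular set} is a bounded open set $D$ whose boundary consists of finitely many disjoint $W^{2,2}$ Jordan curves, with $D$ on one side of each. We orient $\partial D$ so that $I_{\partial D}=\one_D$. By Sard's theorem and the coarea formula, $F(v)=\int_\R W(\{v=t\})\,dt$ for $v\in C_c^2$.

\begin{lemma}\label{lem:basic}
\emph{(1)} A curve of length $\ell$ has $W\ge2\ell+2\pi^2/\ell\ge4\pi$. The winding number of a closed Lipschitz path of length $\ell$ satisfies $\|I\|_{L^1}\le\|I\|^2\le\ell^2/(4\pi)$.

\emph{(2)} A sequence of systems $\Gamma_j$ with bounded energy has a subsequence with a fixed number of curves, each of which either leaves every bounded set or converges in $C^1$ and weakly in $W^{2,2}$. The limits form a system $\Gamma$ with $W(\Gamma)\le\liminf W(\Gamma_j)$ and $I_{\Gamma_j}\to I_\Gamma$ a.e.

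\emph{(3)} Two points at distance $d$ can be joined, with any prescribed end tangents, by an arc of energy at most $2d+C$. If $d\ge2$ and both tangents are within $\beta\le\frac12$ of the direction of the chord, the bound improves to $2d+C\beta^2$.
\end{lemma}

\begin{proof}
Part (1) follows from Fenchel's inequality and the Sobolev inequality in $BV$. It bounds the number of curves and bounds their lengths above and below, which gives (2) for constant-speed parametrizations. For (3), add a detour of bounded energy at each end of the chord. In the second case, use a graph over the chord that vanishes outside unit neighborhoods of the ends.
\end{proof}

\begin{lemma}\label{lem:calib}
Let $p$ be Lipschitz with compact support, and suppose that $\int pI_\gamma\le W(\gamma)$ for every curve $\gamma$. Then $\int pv\le F_c(v)$ for all $v\in L^2$.
\end{lemma}

\begin{proof}
The bounded field $\psi=(0,\int_{-\infty}^{x_1}p)$ satisfies $\int_\gamma\psi\cdot dx=\int pI_\gamma$. If $\sigma$ is admissible for $v$, then $\int\psi\cdot\sigma^x=\int pv$. Assume that $\int\mathcal H(\theta,\sigma)<\infty$, and regard $\R^2\times\mathbb S^1$ as a subset of $\R^4$.

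We use Smirnov's theorem \cite[Theorem A]{Smirnov}. For every $l>0$, a finite divergence-free vector measure $\sigma$ is the superposition, without cancellation, of paths of length $l$ with respect to a measure $\mu$. Moreover, both endpoint maps send $\mu$ to $|\sigma|/l$.

Since there is no cancellation, $\int\mathcal H(\theta,\sigma)$ is the $\mu$-integral of the $\mathcal H$-energies of the paths. Almost every path is thus the lift of a planar $W^{2,2}$ arc $\alpha$, with $\mathcal H$-energy $W(\alpha)$. Closing $\alpha$ by Lemma~\ref{lem:basic}(3) gives $\int_\alpha\psi\cdot dx\le W(\alpha)+C(1+d)$, where $d\le l$ is the distance between its ends. Integration yields
\[
\int pv\le\int\mathcal H(\theta,\sigma)+\frac Cl\int\big(1+\min(l,|x|)\big)\,d|\sigma| .
\]
The last term tends to zero as $l\to\infty$, by dominated convergence.
\end{proof}

\section{Uncrossing of minimizing curves}\label{sec:uncross}

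In this section, we fix $\lambda\in(0,1)$ and consider $\lambda$-Lipschitz functions $g_k$, $k\in\mathbb Z$, such that
\begin{equation}\label{eq:g}
|g_k|\le\eps,\qquad g_{k+1}\le g_k,\qquad g_0\ge0,\qquad g_1^+\text{ has compact support},\qquad g_k\le0\text{ for large }k .
\end{equation}
Define $\Phi$ by $\Phi(x,0)=0$ and $\Phi(x,k)-\Phi(x,k-1)=g_k(x)$, and put
\[
\mathcal J(\Gamma)=W(\Gamma)-\int\Phi(x,I_\Gamma(x))\,dx .
\]
Since $\Phi\le\sum_{k\ge1}g_k^+\in L^1$, Lemma~\ref{lem:basic}(2) and Fatou's lemma show that $\mathcal J$ has a minimizer among all systems.

\subsection{Flatness of minimizers}

We first show that a minimizer consists of long, almost straight curves, which are almost parallel wherever they are close.

\begin{lemma}\label{lem:flat}
For every $\vartheta>0$, the following holds if $\eps$ is small enough. Every curve of a minimizer $\Gamma$ of $\mathcal J$ is of class $W^{4,\infty}$, has length at least $8\pi/\eps$, and satisfies $|\kappa|+|\kappa'|+|\kappa''|\le\vartheta$. Moreover, the tangents at any two points of $\Gamma$ within distance $3$ differ by at most $\vartheta$.
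\end{lemma}

\begin{proof}
Every system $\Gamma'$ satisfies
\begin{equation}\label{eq:almost}
W(\Gamma)\le W(\Gamma')+\eps\|I_\Gamma-I_{\Gamma'}\|_{L^1}.
\end{equation}
Deleting a curve of length $\ell$ gives $2\ell\le\eps\ell^2/(4\pi)$, which is the length bound.

Now put $\ell=\eps^{-1/3}$ and consider any arc $\gamma|_{[-2\ell,2\ell]}$. Let its chord have length $d$ and direction $e$. Replace the arc by the one from Lemma~\ref{lem:basic}(3). The winding number changes by at most $C\ell^2$ in $L^1$, so \eqref{eq:almost} gives
\[
\int_{-2\ell}^{2\ell}|T-e|^2=2(4\ell-d)\le C .
\]
Choose $s_-\in[-2\ell,-\ell]$ and $s_+\in[\ell,2\ell]$ with $|T(s_\pm)-e|\le C\ell^{-1/2}$. The direction of the chord of $\gamma|_{[s_-,s_+]}$ is also within $C\ell^{-1/2}$ of $e$. Replacing this shorter arc gives
\begin{equation}\label{eq:L2small}
\int_{-\ell}^{\ell}\kappa^2\le C/\ell+C\eps\ell^2\le C\eps^{1/3}.
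\end{equation}

For a vector field $\xi$ along $\gamma$, the area formula gives $\|I_{\gamma+t\xi}-I_\gamma\|_{L^1}\le|t|\int|\xi|+O(t^2)$. The first variation in \eqref{eq:almost} therefore shows that the distribution
\begin{equation}\label{eq:EL}
\gamma''''-\big((2-\tfrac32\kappa^2)\gamma'\big)'
\end{equation}
is a function bounded by $\eps$. Bootstrapping gives $\gamma\in W^{4,\infty}$, and \eqref{eq:EL} equals $(2\kappa-\kappa''-\frac12\kappa^3)\nu$. On any unit interval, \eqref{eq:L2small} and the bound on \eqref{eq:EL} show that $\gamma'''$ is $L^1$-close to a constant. Thus $\gamma''$ is uniformly close to an affine function. Since it is small in $L^2$, it is uniformly small. The equation then makes $\kappa''$ small, and interpolation makes $\kappa'$ small.

Finally, suppose that $|\gamma_1(0)-\gamma_2(0)|\le3$ and $|T_1(0)-T_2(0)|>\vartheta$. Fix a large $S$, depending on $\vartheta$. For small $\eps$, the arcs $\gamma_i|_{[-S,S]}$ are so straight that they are disjoint portions of $\Gamma$ and
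\[
|\gamma_2(\pm S)-\gamma_1(\mp S)|\le S|T_1(0)+T_2(0)|+4\le2S-\tfrac14S\vartheta^2+4 .
\]
Delete both arcs. Join $\gamma_1(-S)$ to $\gamma_2(S)$ and $\gamma_2(-S)$ to $\gamma_1(S)$ by Lemma~\ref{lem:basic}(3). Then \eqref{eq:almost} gives $S\vartheta^2\le C+C\eps S^2$. This is false if $S$ is large and then $\eps$ is small.
\end{proof}

\subsection{Splitting and reconnection}

The next lemma replaces the splitting $w=w^+-w^-$, which has infinite bending energy. It is the only place where $\lambda<1$ is needed. We write $[\zeta]=|\zeta|+|\zeta'|+|\zeta''|$.

\begin{lemma}\label{lem:split}
There are $\tau,S>0$, depending only on $\lambda$, with the following property. Let $w\in W^{2,\infty}(\R)$ satisfy $w(0)=0$, $w\not\equiv0$, and $|w'|,|w''|\le\delta\le\frac1{100}$. Then there are a compact interval $U$ of length at most $S$, containing a point where $|w|\le\frac14$, and nonnegative $\zeta,\eta\in W^{2,\infty}(U)$ with $\eta-\zeta=w$, such that:
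\begin{enumerate}
\item[\emph{(a)}] at each end of $U$, one of $\zeta,\eta$ vanishes together with its derivative;
\item[\emph{(b)}] $\min(\zeta,\eta)$ and the first two derivatives of $\zeta$ and $\eta$ are bounded by $C\delta$;
\item[\emph{(c)}] $\displaystyle\int_U\big(\zeta''\eta''+2\zeta'\eta'+\lambda\zeta\eta+\tau[\zeta][\eta]\big)\,ds<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B=1-\partial_s^2$, whose inverse is convolution with $K=\frac12e^{-|s|}$. Put
\[
\zeta_0=K*(Bw)^-,\qquad\eta_0=K*(Bw)^+,\qquad P=\zeta_0\eta_0 .
\]
Then $\eta_0-\zeta_0=w$. If $Bw$ had one sign, $w=K*Bw$ would vanish either everywhere or nowhere. Hence $\zeta_0,\eta_0>0$. Since $|K'|=K$, we have $|\zeta_0'|\le\zeta_0$, $|\eta_0'|\le\eta_0$, and $|P'|\le2P$.

If $w(s)\ge0$, then $(Bw)^-(s')\le\delta(1+|s-s'|)$, so $\zeta_0(s)\le2\delta$ and $|\zeta_0''(s)|\le3\delta$. The case $w(s)\le0$ is symmetric. Thus $\zeta_0,\eta_0$ satisfy (b). Expanding the identity $(B\zeta_0)(B\eta_0)=0$ gives
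\begin{equation}\label{eq:key}
\zeta_0''\eta_0''+2\zeta_0'\eta_0'+\lambda\zeta_0\eta_0=P''-(1-\lambda)P .
\end{equation}

It remains to localize. Choose $s_0$ with $P(s_0)\ge\frac12\sup P$. We claim that $|w(s_0)|\le\frac14$. If, say, $w(s_0)>\frac14$, then $Bw>0$ and $\zeta_0''=\zeta_0$ on $[s_0-3,s_0+3]$. At one end of this interval, $\zeta_0\ge\zeta_0(s_0)\cosh3\ge10\zeta_0(s_0)$ and $\eta_0=w+\zeta_0\ge\frac12\eta_0(s_0)$. This gives $P\ge5P(s_0)$, a contradiction.

Let $H(r)=\int_{s_0-r}^{s_0+r}P$. Then $H(1)\ge e^{-2}P(s_0)$ and $H(r)\le4rP(s_0)$, so $H$ cannot grow exponentially for long. For each $\tau\in(0,1)$, there is therefore an $r\in[1,r_\tau]$, with $r_\tau$ depending only on $\tau$, such that
\begin{equation}\label{eq:slow}
P(s_0-r)+P(s_0+r)=H'(r)\le\tau H(r).
\end{equation}

On $[s_0+r,s_0+r+1]$, take a translate of a fixed smooth bump that is positive exactly in the interior. Let $\theta$ be its largest multiple that stays below $\min(\zeta_0,\eta_0)$. It touches $\zeta_0$ or $\eta_0$ at an interior point, which we take as the right end of $U$. Do the same on $[s_0-r-1,s_0-r]$, and set $\theta=0$ in between. Define
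\[
\zeta=\zeta_0-\theta,\qquad\eta=\eta_0-\theta .
\]
These functions are nonnegative and satisfy (a). Since $\zeta_0$ and $\eta_0$ vary by at most a factor $e$ on a unit interval, $[\theta]\le C\min(\zeta_0,\eta_0)$. This proves (b), and it gives $[\zeta]\le C\zeta_0+B\zeta_0$ and $[\eta]\le C\eta_0+B\eta_0$. Using $(B\zeta_0)(B\eta_0)=0$ again, we find
\[
[\zeta][\eta]\le C\big(P+\zeta_0B\eta_0+\eta_0B\zeta_0\big)=C\big(3P+2\zeta_0'\eta_0'-P''\big)\le C(5P-P'').
\]
Because $|P'|\le2P$, the two end intervals contribute at most $CH'(r)$ to the integral in (c). By \eqref{eq:key}, the middle interval contributes at most $-(1-\lambda)H(r)+C\tau H(r)+CH'(r)$. By \eqref{eq:slow}, the total is at most $(\lambda-1+C\tau)H(r)$, with an absolute constant $C$. This is negative for small $\tau$. Take $S=2r_\tau+2$.
\end{proof}

We can now exclude all crossings and tangencies.

\begin{theorem}\label{thm:nocross}
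There is $\eps_0=\eps_0(\lambda)\in(0,1)$ such that the following holds under \eqref{eq:g} with $\eps\le\eps_0$. Every curve of a minimizer of $\mathcal J$ runs one or more times around a Jordan curve. Any two of these oriented Jordan curves are disjoint or identical.
\end{theorem}

\begin{proof}
Let $\gamma_1,\gamma_2:\R\to\R^2$ be periodic arclength parametrizations of curves of a minimizer $\Gamma$, possibly of the same curve, with $\gamma_1(0)=\gamma_2(0)$. It suffices to show that $\gamma_1\equiv\gamma_2$. Fix $\tau,S$ from Lemma~\ref{lem:split}. Below, $o(1)$ tends to zero uniformly as $\eps\to0$.

\emph{Coordinates.} With $\kappa$ and $\nu$ taken from $\gamma_1$, set
\begin{equation}\label{eq:coord}
X(s,y)=\gamma_1(s)+r\nu(s),\qquad y=r+\tfrac12\kappa(s)r^2,\qquad|y|\le2,
\end{equation}
where $r$ is the root close to $y$. The map $X$ preserves area. By Lemma~\ref{lem:flat}, it is $C^1$-close to an isometry on each rectangle of length $S$, and hence injective there. By the same lemma, every arc of $\Gamma$ in such a rectangle is a graph of slope $o(1)$, traversed in the direction of increasing $s$. Consequently,
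\begin{equation}\label{eq:mono}
y\mapsto I_\Gamma(X(s,y))\ \text{ is nonincreasing and drops by one for each passage of }\Gamma .
\end{equation}

The curve $\gamma_2$ lifts to a graph $y=w(s)$, with $w(0)=0$, over a maximal interval $U_0$ on which $|w|<1$. Its curvature is $o(1)$, so $w''=o(1)$ as well. If $w\equiv0$, we are done. Otherwise extend $w$ to $\R$, with $\frac12\le|w|\le2$ outside $U_0$ and $|w'|,|w''|\le\delta=o(1)$, and apply Lemma~\ref{lem:split}. For small $\eps$ we have $|w|<\frac12$ on $U$. Hence $U\subset U_0$ and $\zeta,\eta\le1$.

The graphs of $0$ and $w$ over $U$ are disjoint portions of $\Gamma$. Indeed, a common parameter value and the injectivity of $X$ would make the two lifts identical, so that $w\equiv0$. Replace these graphs by those of $-\zeta$ and $\eta$. By (a), the new pair agrees to first order with the old pair at each end of $U$, possibly in the opposite order. We therefore obtain a system $\Gamma'$.

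\emph{Change of the EE energy.} The energy density of a graph $y=\phi(s)$ is a smooth function $\mathcal L$ of $\phi,\phi',\phi''$ and $\kappa,\kappa',\kappa''$. When the last three arguments vanish, it equals
\[
2(1+\phi'^2)^{1/2}+\tfrac12\phi''^2(1+\phi'^2)^{-5/2}.
\]
By (b) and Lemma~\ref{lem:flat}, its Hessian $\mathcal L''$ in $(\phi,\phi',\phi'')$ is $\operatorname{diag}(0,2,1)+o(1)$ along every graph $\alpha\eta-\alpha'\zeta$ with $\alpha,\alpha'\in[0,1]$. Since
\[
\mathcal L(\eta)+\mathcal L(-\zeta)-\mathcal L(\eta-\zeta)-\mathcal L(0)=\int_0^1\!\!\int_0^1\mathcal L''(\alpha\eta-\alpha'\zeta)(\eta,\zeta)\,d\alpha\,d\alpha',
\]
we obtain
\begin{equation}\label{eq:dW}
W(\Gamma')-W(\Gamma)\le\int_U\big(\zeta''\eta''+2\zeta'\eta'+o(1)[\zeta][\eta]\big).
\end{equation}

\emph{Change of the data term.} For fixed $s$, the winding number decreases by one for $-\zeta<y<\min(0,w)$ and increases by one for $\max(0,w)<y<\eta$. Both intervals have length $\min(\zeta,\eta)$, and the shift $y'=y+\max(\zeta,\eta)$ maps the first onto the second. Let $k$ and $k'$ be the values of $I_\Gamma$ at $X(s,y)$ and $X(s,y')$. Two passages lie between these points, so \eqref{eq:mono} gives $k'\le k-2$. The two points together change $\Phi$ by
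\[
g_{k'+1}(X(s,y'))-g_k(X(s,y))\ge g_k(X(s,y'))-g_k(X(s,y))\ge-(\lambda+o(1))\max(\zeta,\eta).
\]
Thus $\int\Phi$ decreases by at most $(\lambda+o(1))\int_U\zeta\eta$. Combining this with \eqref{eq:dW} and (c) gives $\mathcal J(\Gamma')<\mathcal J(\Gamma)$ for small $\eps$, a contradiction.
\end{proof}

\section{The global minimizer and its uniqueness}\label{sec:main}

In this section, we solve the EE model one gray level at a time. We fix $\eps_0$ as in Theorem~\ref{thm:nocross}, and so small that Lemma~\ref{lem:flat} holds with $\vartheta=\frac1{100}$.

\subsection{Level-set problems}

For a continuous function $g$ such that $g^+$ has compact support, define
\[
J_g(D)=W(\partial D)-\int_Dg,\qquad m(g)=\inf\{J_g(D):D\text{ regular}\}.
\]
Let $\mathcal G_0$ be the class of such $g$ with $\Lip(g)\le\lambda$ and $|g|\le\eps_0$.

\begin{lemma}\label{lem:decouple}
\emph{(1)} Under \eqref{eq:g} with $\eps=\eps_0$, we have $\min\mathcal J=\sum_{k\ge1}m(g_k)$.

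\emph{(2)} For $g\in\mathcal G_0$, the infimum $m(g)$ is attained, and the boundary of every minimizer satisfies the conclusions of Lemma~\ref{lem:flat}.

\emph{(3)} If $g'\le g$ belong to $\mathcal G_0$ and have minimizers $D'$ and $D$, then $\int_{D'\setminus D}(g-g')=0$.
\end{lemma}

\begin{proof}
Let $\Gamma$ minimize $\mathcal J$. By Theorem~\ref{thm:nocross}, a Jordan curve of total multiplicity $n$ belongs to the boundaries of exactly $n$ of the sets $\{I_\Gamma\ge k\}$. Hence, with regular representatives,
\[
\mathcal J(\Gamma)=\sum_{k\ge1}J_{g_k}(\{I_\Gamma\ge k\})+\sum_{k\le0}J_{-g_k}(\{I_\Gamma<k\})\ge\sum_{k\ge1}m(g_k),
\]
because $g_k\ge0$ for $k\le0$. Conversely, let $D_1,\dots,D_n$ be regular sets. Since $g_k$ decreases in $k$, we have $\Phi(x,\sum\one_{D_k})\ge\sum g_k\one_{D_k}$. The system of all their boundaries therefore has $\mathcal J\le\sum J_{g_k}(D_k)$. This proves (1) and shows that $\{I_\Gamma\ge k\}$ minimizes $J_{g_k}$ for $k\ge1$.

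For (2), take $g_1=g$, $g_k=\eps_0$ for $k\le0$, and $g_k=-\eps_0$ for $k\ge2$. By (1), the boundary of any minimizer of $J_g$ minimizes $\mathcal J$. For (3), change $g_2$ to $g'$. The system formed by $\partial D$ and $\partial D'$ has
\[
\mathcal J=m(g)+m(g')-\int_{D'\setminus D}(g-g'),
\]
and (1) shows that the integral vanishes.
\end{proof}

Next, we remove the bound on $|g|$. Put $r=24/\eps_0$, $r'=r+2\eps_0/\lambda$, and $\rho_0=2r'$. Let $\mathcal G$ be the class of $\lambda$-Lipschitz functions $g$ such that $g^+$ has compact support and $|g(x)-g(y)|\le\eps_0/2$ for $|x-y|\le\rho_0$. Write $g^\flat=\max(-\eps_0,\min(g,\eps_0))$, and let $D(g)$ denote any minimizer of $J_{g^\flat}$.

\begin{lemma}\label{lem:trunc}
For $g\in\mathcal G$, the set $D(g)$ minimizes $J_g$, and $m(g)=m(g^\flat)-\int(g-\eps_0)^+$. If $g',g\in\mathcal G$ and $g'<g$ everywhere, then $D(g')\subset D(g)$.
\end{lemma}

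\begin{proof}
We claim that
\begin{equation}\label{eq:sat}
\{g\ge\eps_0\}\subset D(g)\subset\{g>-\eps_0\}.
\end{equation}
Write $B_r$ for the disc of radius $r$ about the origin, and note that $W(\partial B_r)<\frac14\eps_0|B_r|$. The function
\[
\chi=\max\big(-\eps_0,\ \tfrac14\eps_0-\lambda\operatorname{dist}(\cdot,B_r)\big)
\]
belongs to $\mathcal G_0$ and equals $-\eps_0$ outside $B_{r'}$. By translation, it suffices to check \eqref{eq:sat} at the origin.

Suppose that $g(0)\ge\eps_0$, so that $g^\flat\ge\eps_0/2$ on $B_{\rho_0}$. Since $m(\chi)<0$, a minimizer for $\chi$ contains a point $z\in B_{r'}$. We have $\chi(\cdot+z)\le g^\flat$, with strict inequality near $0$. By Lemma~\ref{lem:decouple}(3), almost every point near $0$ lies in $D(g)$. Hence $0\in D(g)$.

Suppose that $g(0)\le-\eps_0$. Let $\tilde\chi=\min(-\chi,\lambda(M-|\cdot|)^+)$ with $M$ large. A minimizer for $\tilde\chi$ misses some point $z\in\bar B_r$, since otherwise removing $\bar B_r$ would lower its energy. We have $\tilde\chi(\cdot+z)\ge g^\flat$, with strict inequality near $0$. Lemma~\ref{lem:decouple}(3) now gives $0\notin D(g)$. This proves \eqref{eq:sat}.

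By \eqref{eq:sat}, $D(g)$ maximizes $\int_D(g-g^\flat)$ while minimizing $J_{g^\flat}$, which gives the first assertion. On $D(g')\setminus D(g)$ we have $-\eps_0<g'<g<\eps_0$. This set is therefore null by Lemma~\ref{lem:decouple}(3). For regular sets, this implies inclusion.
\end{proof}

\subsection{Uniqueness, comparison, and exactness}

We are now in a position to prove the main result.

\begin{theorem}\label{thm:main}
For every $\lambda\in(0,1)$ there is $\eps(\lambda)>0$ with the following property. Let $a,b>0$, and let $f\ge0$ have compact support and satisfy \eqref{eq:H1}--\eqref{eq:H2}.
\begin{enumerate}
\item[\emph{(1)}] The energies $E_f$ and $E_f^c$ have the same unique minimizer $u$ and the same minimum. For all $v\in L^2$,
\begin{equation}\label{eq:growth}
E_f(v)\ge E_f^c(v)\ge E_f(u)+\tfrac12\|v-u\|^2 .
\end{equation}
\item[\emph{(2)}] The function $u$ has compact support, $0\le u\le\max f$, and $\|u(\cdot+z)-u\|_\infty\le\|f(\cdot+z)-f\|_\infty$ for all $z$. In particular, $\Lip(u)\le\Lip(f)$.
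\item[\emph{(3)}] If $f'$ satisfies the same hypotheses and $f'\le f+c$ for a constant $c\ge0$, then its minimizer satisfies $u'\le u+c$.
\item[\emph{(4)}] For an arbitrary $\tilde f\in L^2$, every minimizer $\tilde u$ of $E_{\tilde f}$ or of $E^c_{\tilde f}$ satisfies $\|\tilde u-u\|\le2\|\tilde f-f\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under \eqref{eq:norm}, condition \eqref{eq:H2} bounds the oscillation of $f$ over distance $\frac12$ by $4\eps(\lambda)$. Take $\eps(\lambda)=\eps_0/(16\rho_0+8)$. Then $f-t\in\mathcal G$ for all $t>0$.

\emph{Construction of $u$.} By Lemma~\ref{lem:trunc}, the sets $D_t=D(f-t)$ decrease with $t$. They are empty for $t\ge\max f$, and $W(\partial D_t)\le\int f$. Every component of $D_t$ meets the support of $f$, since otherwise it could be deleted. Hence all $D_t$ lie within distance $\frac14\int f$ of that support. Define
\[
u(x)=\sup\big(\{0\}\cup\{t>0:x\in D_t\}\big),\qquad\text{so that}\qquad\{u>t\}\subset D_t\subset\{u\ge t\}.
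\]
If $f'\le f+c$, then $D(f'-t)\subset D(f-s)$ for $0<s<t-c$. Thus (3) holds for the functions just constructed. Applying it to the translates of $f$ proves (2). In particular, $u$ is continuous and $\partial D_t\subset\{u=t\}$.

The function $W(\partial D_t)=m(f-t)+\int_{D_t}f-t|D_t|$ has bounded variation in $t$. Put $\mathcal W=\int_0^\infty W(\partial D_t)\,dt$. Then
\begin{equation}\label{eq:value}
\int_0^\infty m(f-t)\,dt=\mathcal W+\tfrac12\|u-f\|^2-\tfrac12\|f\|^2 .
\end{equation}
For $\delta>0$, let $t_k=(k-\frac12)\delta$ and $u_\delta=\delta\sum_{k\ge1}\one_{D_{t_k}}$. As $\delta\to0$, we have $u_\delta\to u$ in $L^2$ and $\delta\sum W(\partial D_{t_k})\to\mathcal W$. The boundaries $\partial D_{t_k}$ are disjoint and of class $C^3$. Smoothing each jump by a function of the signed distance gives $\bar F(u_\delta)\le\delta\sum W(\partial D_{t_k})$. Therefore
\begin{equation}\label{eq:upper}
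\bar F(u)\le\mathcal W .
\end{equation}

\emph{A lower bound that allows crossings.} We claim that every finite sum $v=\sum c_iI_{\gamma_i}$ with $c_i\ge0$ satisfies
\begin{equation}\label{eq:lower}
\sum c_iW(\gamma_i)+\tfrac12\|v-f\|^2\ge\mathcal W+\tfrac12\|u-f\|^2 .
\end{equation}
By continuity, we may assume that the $c_i$ are rational. Let $\delta$ be a common submultiple of them, and let $\Gamma$ contain $c_i/\delta$ copies of $\gamma_i$. Set $g_k=f-t_k$ for $k\in\mathbb Z$. Let $\Phi$ and $\Phi^\flat$ have the increments $g_k$ and $g_k^\flat$, respectively. Then $v=\delta I_\Gamma$ and
\[
\tfrac12(\delta n-f)^2-\tfrac12f^2=-\delta\,\Phi(x,n),\qquad\Phi(x,n)\le\Phi^\flat(x,n)+\sum_{k\ge1}(g_k-\eps_0)^+
\]
for all $n\in\mathbb Z$. The functions $g_k^\flat$ satisfy \eqref{eq:g}. By Lemmas~\ref{lem:decouple}(1) and~\ref{lem:trunc}, the left side of \eqref{eq:lower} is at least $\frac12\|f\|^2+\delta\sum_{k\ge1}m(f-t_k)$. Letting $\delta\to0$ and using \eqref{eq:value} proves the claim.

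\emph{A dual certificate.} Put $p=f-u$. Apply \eqref{eq:lower} to $u_\delta+cI_\gamma$ and to $(1-c)u_\delta$. Let $\delta\to0$, divide by $c$, and let $c\downarrow0$. The two choices give
\begin{equation}\label{eq:cert}
\int pI_\gamma\le W(\gamma)\quad\text{for every curve }\gamma,\qquad\mathcal W\le\int pu .
\end{equation}
By Lemma~\ref{lem:calib}, $F_c(v)\ge\int pv$ for every $v$. Together with \eqref{eq:upper}, this yields
\begin{equation}\label{eq:equal}
F_c(u)=\bar F(u)=\mathcal W=\int pu .
\end{equation}
Consequently,
\[
E_f^c(v)\ge\int pv+\tfrac12\|v-f\|^2=\int pu+\tfrac12\|p\|^2+\tfrac12\|v-u\|^2,
\]
which is \eqref{eq:growth}. Finally, \eqref{eq:growth} and the minimality of $\tilde u$ give $\frac12\|\tilde u-u\|^2\le\int(\tilde f-f)(\tilde u-u)$, and (4) follows.
\end{proof}

\begin{corollary}\label{cor:small}
There is an absolute constant $c_0>0$ such that the conclusions of Theorem~\ref{thm:main} hold for all nonnegative, compactly supported images with $b\Lip(f)\le c_0a^2$.
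\end{corollary}

\begin{proof}
With $c_0=\min(\frac1{16},\eps(\frac12))$, both \eqref{eq:H1} and \eqref{eq:H2} hold for $\lambda=\frac12$.
\end{proof}

\section{Sharpness of the threshold}\label{sec:sharp}

In this section, we construct a rotationally periodic image, just above the threshold, whose minimizers break the symmetry. We start with the linearized problem.

\begin{lemma}\label{lem:linear}
Let $\lambda>1$ be sufficiently close to $1$, and let $A=\partial_s^4-2\partial_s^2+\lambda$. There are $d,M>0$ and a smooth, positive, $d$-periodic function $\Psi$, with $0\le A\Psi\le2\Psi$, for which the following holds. With
\[
V_m=\lambda-\frac{mA\Psi}{1+m\Psi},\qquad Q(\xi)=\int_0^{2d}\big(\xi''^2+2\xi'^2+V_M\xi^2\big)\,ds,
\]
the form $Q$ is coercive on $d$-periodic $H^2$ functions, and $Q(\xi_*)<0$ for some smooth $2d$-periodic function $\xi_*$.
\end{lemma}

\begin{proof}
Choose $\alpha,\omega>0$ with $\alpha^2-\omega^2=1$ and $\alpha^2+\omega^2=\sqrt\lambda$, and let $\theta=\arctan(\omega/\alpha)$. The Green function of $A$ on $\R$ is
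\[
G(s)=c\,e^{-\alpha|s|}\sin(\omega|s|+\theta),\qquad c=(4\alpha\omega\lambda^{1/4})^{-1}.
\]
As $\lambda\downarrow1$, we have $\omega\to0$, and $G\to K*K$ uniformly, with $K=\frac12e^{-|s|}$. Take $d=3\pi/(2\omega)$.

The periodization $\sum_jG(s-jd)$ is positive for small $\omega$. Indeed, for $0\le s\le d/2$ we have $G(s)\ge c\,e^{-\alpha s}\sin\theta$. The term $G(d-s)$ is nonnegative if $s\ge2d/5$. In the opposite case it is $O(c\,e^{-\alpha s}e^{-d/5})$, and so is the sum of the remaining terms in both cases. Finally, $e^{-d/5}=o(\sin\theta)$.

Let $\beta$ be a fixed mollification of $\cos(s/4)\one_{\{|s|\le2\pi\}}$. Then $(1-\partial_s^2)\beta\le\frac{17}{16}\beta$, so $\beta\le(\frac{17}{16})^2K*K*\beta$. Put
\[
\Psi=\sum_j(G*\beta)(\cdot-jd),\qquad\xi_*=\sum_j(-1)^j(G*\beta)(\cdot-jd).
\]
Then $\Psi>0$ and $A\Psi=\sum_j\beta(\cdot-jd)$. On the support of $\beta$, we have $\Psi\to K*K*\beta$ uniformly as $\lambda\downarrow1$. Hence $0\le A\Psi\le2\Psi$ for $\lambda$ close to $1$.

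On the same support, $\Psi-\xi_*$ is twice the sum over odd $j$. The terms $j=\pm1$ dominate this sum, and they are negative because the phase of the sine is close to $3\pi/2$. Thus $\xi_*>\Psi$ there, and
\[
\lim_{M\to\infty}Q(\xi_*)=2\int\beta\,\xi_*\big(1-\xi_*/\Psi\big)<0 .
\]
Fix $M$ with $Q(\xi_*)<0$, and let $P=\lambda-V_M\ge0$.

On $d$-periodic functions, the operator $A^{-1}P$ preserves positivity. It maps $1+M\Psi$ to $M\Psi$, which is at most $\vartheta(1+M\Psi)$ for some $\vartheta<1$. Its eigenvalues are therefore at most $\vartheta$. It is compact and self-adjoint for the scalar product $\int\xi A\xi$. Hence $\int P\xi^2\le\vartheta\int\xi A\xi$, which proves coercivity.
\end{proof}

The next lemma provides a background image for which large circles are globally optimal.

\begin{lemma}\label{lem:radial}
For large $R$, there is a radial function $p_0\in C_c^\infty(\R^2)$ with $0\le p_0\le C/R$ and $|\nabla p_0|\le C/R^2$ such that
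\[
\mathcal D_0(\gamma):=W(\gamma)-\int p_0I_\gamma\ge0\qquad\text{for every curve }\gamma .
\]
Equality holds only for positively oriented, possibly multiply covered, circles about the origin. It holds for all such circles with radius between $R-2$ and $R+2$.
\end{lemma}

\begin{proof}
Write $r=|x|$. Choose a smooth field $Y$ with $Y=x/r^2$ for $r\ge R/2$, $|Y|\le C/R$, and $|DY|\le C/R^2$. From $\frac12|\gamma''|^2\ge-\gamma''\cdot Y-\frac12|Y|^2$ and an integration by parts,
\[
W(\gamma)\ge\int_\gamma L\,ds,\qquad L=2+T\cdot DY\,T-\tfrac12|Y|^2 .
\]
For $r<R/2$ we have $L\ge1$. For $r\ge R/2$, with $c=\nu\cdot x/r$, we have $L=2+\frac1{2r^2}-\frac{2(1-c^2)}{r^2}$.

Take a smooth nondecreasing function $k$ with $0\le k(t)\le t$, which vanishes on $[0,\frac32]$, equals $t$ near $2$, and is constant on $[3,\infty)$. Define
\[
Z=R\,k\Big(\frac{2r+1/(2r)}R\Big)\frac x{r^2}\quad\text{for }r\ge R/2,\qquad Z=0\quad\text{otherwise}.
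\]
Then $p_0=\dv Z$ satisfies the stated bounds, and $\int p_0I_\gamma=\int_\gamma Z\cdot\nu$. Since $|Z|\le2+\frac1{2r^2}$, we have $L-Z\cdot\nu\ge1-c^+$ for $r\ge R/2$. This proves the inequality, and equality forces $\nu=x/r$ along $\gamma$. Near $r=R$ we have $|Z|=2+\frac1{2r^2}$, which is the energy density of the circle.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $a,b,\eps>0$ and $\Lambda>1$. There is $f\in C_c^\infty(\R^2)$, with $0\le f\le\eps$ and $8b\Lip(f)\le\Lambda a^2$, such that $E_f$ has more than one minimizer and $\inf E_f^c<\min E_f$.
\end{theorem}

\begin{proof}
\emph{Construction.} Take $\lambda\in(1,\Lambda)$ and $d,M,\Psi,\xi_*$ from Lemma~\ref{lem:linear}. Choose $\sigma>0$ so small that, for $-\sigma\le m\le M$, we have $1+m\Psi\ge\frac12$ and $V_m<\Lambda$. For these $m$, we also have $V_m\ge V_M>-1$.

Choose $\mu\in C_c^\infty(-1,1)$ with $-\sigma\le\mu'\le M$ and $\mu'=M$ near $0$. Fix $0<t_0<\min(1,\eps/4)$. Let $\chi$ be smooth, zero on $(-\infty,-t_0]$, and constant on $[t_0,\infty)$, with $0\le\chi'\le1$ and $\chi'=1$ near $0$. Two parameters remain: a large integer $N$ and a small $\rho>0$. In the construction, $o(1)$ denotes quantities that become arbitrarily small when first $N$ is large and then $\rho$ is small.

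Put $R=Nd/\pi$. We use the coordinates \eqref{eq:coord} around the circle of radius $R$, so that $|x|^2=R^2+2Ry$ and $s$ has period $2Nd$. We identify a graph $y=\phi(s)$ with the curve that it describes, and write $D_\phi$ for its interior. Let $\mathcal E(\phi)$ be the Euler--Lagrange expression of $W(\phi)$. Its linearization at $0$ has constant coefficients and tends to $\partial_s^4-2\partial_s^2$ as $R\to\infty$. For a constant $\phi$ with $|\phi|\le1$, Lemma~\ref{lem:radial} gives $\mathcal E(\phi)=p_0$ on the corresponding circle.

For $|t|\le t_0$, consider the graphs
\[
\phi_t=-\frac1\lambda\big(t+\rho\,\mu(t/\rho)\Psi\big),\qquad w_t=-\partial_t\phi_t=\frac{1+m\Psi}\lambda>0,\qquad m=\mu'(t/\rho).
\]
They foliate an annulus. They are circles outside the thin annulus $\mathcal A$ swept out for $|t|\le\rho$. A direct computation gives
\begin{equation}\label{eq:wt}
w_t''''-2w_t''+V_mw_t=1 .
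\end{equation}
Define $u_*=\chi(t)$ on the graph $\phi_t$, and extend $u_*$ by constants inside and outside the foliated annulus. In $\mathcal A$, define $p_*=\mathcal E(\phi_t)$ on the graph $\phi_t$. Put $p_*=p_0$ elsewhere, and let
\[
f=u_*+p_*.
\]
This function is smooth, has compact support, and is invariant under rotation by $\pi/N$. On $\mathcal A$ we have $p_*=p_0+O(\rho)>0$. Hence $0\le f\le\eps$ for large $N$ and small $\rho$.

In $\mathcal A$, we have $\phi_t=O(\rho)$ in every $C^k$ norm. Differentiating $f$ in $t$ at fixed $s$ and using \eqref{eq:wt}, we obtain $1-w_t''''+2w_t''+o(1)=V_mw_t+o(1)$. The derivative along each graph is $O(\rho)$. Thus
\begin{equation}\label{eq:slope}
-\partial_yf=V_m+o(1),\qquad\partial_sf=o(1)\qquad\text{in }\mathcal A .
\end{equation}
Outside $\mathcal A$ we have $|\nabla f|\le\lambda+o(1)$, and $-\partial_yf=\lambda+o(1)$ where $\chi'=1$. It follows that $\Lip(f)\le\Lambda$. It also follows that $-\partial_yf\ge V_M-o(1)$ in a strip $|y|\le y_0$ independent of $\rho$.

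The derivative of $W(\phi_t)-\int_{D_{\phi_t}}p_*$ in $t$ vanishes, and the quantity itself is zero for $t>\rho$. Hence it is zero for all $t$. In particular,
\begin{equation}\label{eq:star}
\int_{\mathcal A}(p_*-p_0)=0,\qquad J_{f-\tau}(\{u_*>\tau\})=-\int(u_*-\tau)^+\quad\text{for a.e. }\tau>0 .
\end{equation}

The graph $\phi_t$ is a critical point of $\phi\mapsto J_{f-\tau}(D_\phi)$ for $\tau=\chi(t)$. The second variation of this functional is $W''(\phi)(\xi,\xi)-\int\partial_yf(s,\phi)\,\xi^2$. Now $W$ is of class $C^2$ near $0$ in $H^2$. By Lemma~\ref{lem:linear} and \eqref{eq:slope}, we can therefore fix $N$ so that the following two properties hold for all small $\rho$.
\begin{enumerate}
\item[(i)] The functional is convex on a ball $\mathcal B$ about $0$ in the space of $d$-periodic $H^2$ functions. The radius of $\mathcal B$ is independent of $\rho$.
\item[(ii)] If $\mu'(t/\rho)=M$, its second variation at $\phi_t$ in the direction $\xi_*$ is negative.
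\end{enumerate}

\emph{A lower bound for symmetric sets.} We call a set or function symmetric if it is invariant under rotation by $\pi/N$. We claim that, for small $\rho$,
\begin{equation}\label{eq:sym}
W(\Gamma)-\int_D(f-\tau)\ge-\int(u_*-\tau)^+
\end{equation}
whenever $\tau>0$ and $I_\Gamma=\one_D$ a.e. with $D$ symmetric. Suppose that this fails along a sequence $\rho\to0$. Then
\[
\Big(W(\Gamma)-\int_Dp_*\Big)+\int_{D\triangle\{u_*>\tau\}}|u_*-\tau|<0 .
\]
The system $\Gamma$ must meet $\mathcal A$. Otherwise, by \eqref{eq:star}, the first term would equal $\mathcal D_0(\Gamma)\ge0$. Since $p_*\to p_0$ in $L^1$, the energies $W(\Gamma)$ are bounded, $\mathcal D_0(\Gamma)\to0$, and the last integral tends to zero.

Apply Lemma~\ref{lem:basic}(2). No curve escapes, since such a curve would have $\mathcal D_0\ge4\pi$. The limit curves have $\mathcal D_0=0$, and the energies converge. By Lemma~\ref{lem:radial}, the limits are positively oriented concentric circles. The winding number is at most one, so there is only one circle, covered once. Its radius is $R$, because $\Gamma$ meets $\mathcal A$.

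Thus $\Gamma$ is eventually a graph $\phi$, with $\phi\to0$ in $C^1$ and weakly in $H^2$. The convergence is strong in $H^2$, because $W(\phi)\to W(0)$ and the energy density is a uniformly convex quadratic in $\phi''$. Symmetry makes $\phi$ $d$-periodic. The vanishing of the last integral forces $\tau\to\chi(0)$, so $\tau=\chi(t)$ with $t\to0$. Both $\phi$ and $\phi_t$ then lie in $\mathcal B$. By (i), $J_{f-\tau}(D_\phi)\ge J_{f-\tau}(D_{\phi_t})=-\int(u_*-\tau)^+$. This contradiction proves \eqref{eq:sym}, and we now fix $\rho$.

\emph{Symmetry breaking.} Let $v$ be symmetric with $\bar F(v)<\infty$. Choose $v_j\in C_c^2$ with $v_j\to v$ a.e. and $F(v_j)\to\bar F(v)$. By Fatou's lemma, $\int_0^\infty\liminf_jW(\{v_j=\tau\})\,d\tau\le\bar F(v)$. For a.e. $\tau>0$, Lemma~\ref{lem:basic}(2) provides a system with winding number $\one_{\{v>\tau\}}$ and energy at most this lower limit. Since $f\ge0$, integrating \eqref{eq:sym} over $\tau>0$ gives
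\begin{equation}\label{eq:symlow}
E_f(v)\ge\tfrac12\|f\|^2-\tfrac12\|u_*\|^2 .
\end{equation}
By \eqref{eq:star}, the right side equals $F(u_*)+\frac12\|u_*-f\|^2$.

Now replace $\phi_t$ by $\phi_t+\varsigma\,\theta(t)\xi_*$, where $\theta\not\equiv0$ is smooth and supported where $\mu'(t/\rho)=M$. For small $\varsigma\ne0$, these graphs still form a foliation. They are therefore the level lines of a function in $C_c^\infty$. By (ii) and the coarea formula, its energy is strictly less than the right side of \eqref{eq:symlow}.

Hence no minimizer of $E_f$ is symmetric, and rotating a minimizer by $\pi/N$ produces a different one. Since $E_f^c\le E_f$ and $E_f^c$ is strictly convex, its value at their midpoint is less than $\min E_f$.
\end{proof}

\section{Convex minimization algorithm and its convergence}\label{sec:alg}

In this section, we use the certificate \eqref{eq:cert} to compute the global minimizer. As in \cite{SKMC}, the unknowns are weights on pairs of adjacent segments. We attach a spline arc to each pair, so that all discrete curves are admissible in \eqref{eq:cert}. We work in the units \eqref{eq:norm}.

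\subsection{Discretization}

Let $\Omega$ be a bounded square made of pixels of size $h$ that contains the neighborhood of radius $1+\frac14\int f$ of the support of $f$. Let $\Pi_h$ denote averaging over pixels, and put $l=h^{1/3}$.

A \emph{link} is an ordered pair of grid points of $\Omega$ whose distance lies in $[l/2,2l]$. A \emph{bend} is a triple $e=(P_0,P_1,P_2)$ such that $(P_0,P_1)$ and $(P_1,P_2)$ are links and $|P_0-2P_1+P_2|\le4l^2$. The number of bends is
\[
O\big(h^{-2}(l/h)^2(l^2/h)^2\big)=O(h^{-4}).
\]
We identify $e$ with the quadratic B\'ezier arc with control points $\frac12(P_0+P_1)$, $P_1$, and $\frac12(P_1+P_2)$. For small $h$ these arcs are immersed, and consecutive arcs join in a $C^1$ manner.

A vector $c=(c_e)\ge0$ is \emph{feasible} if, at every link, the bends that begin there and the bends that end there have the same total weight. Such a vector is a nonnegative combination $\sum c_i\gamma_i$ of cycles, and each cycle is a curve. Put $v_c=\sum c_iI_{\gamma_i}$. By Green's formula, its mean over a pixel $\omega$ is
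\begin{equation}\label{eq:pixel}
h^{-2}\sum_ec_e\int_e\Big(\int_{-\infty}^{x_1}\one_\omega\Big)dx_2 ,
\end{equation}
which is linear in $c$. Thus the minimization of
\[
E_h(c)=\sum_ec_eW(e)+\tfrac12\|\Pi_hv_c-f\|^2
\]
over feasible vectors is a convex quadratic program. Such programs are solvable in polynomial time \cite{KTK}.

\begin{algorithm}\label{alg}
\emph{Input:} the image $f$ and the mesh size $h$.
\begin{enumerate}
\item List the bends, and compute $W(e)$ and the coefficients in \eqref{eq:pixel}.
\item Find a feasible $c$ with $E_h(c)\le\min E_h+h^{2/3}$.
\item Return $u_h=\Pi_hv_c$.
\end{enumerate}
\end{algorithm}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:alg}
Under the hypotheses of Theorem~\ref{thm:main}, the output of Algorithm~\ref{alg} satisfies
\[
\|u_h-u\|\le Ch^{1/3},\qquad|\min E_h-\min E_f|\le Ch^{2/3}
\]
for small $h$. The constant $C$ is independent of $h$.
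\end{theorem}

\begin{proof}
Let $p=f-u$ and $\mathcal D(\gamma)=W(\gamma)-\int pI_\gamma$. By \eqref{eq:cert}, $\mathcal D\ge0$. By \eqref{eq:equal}, every feasible $c$ satisfies
\begin{equation}\label{eq:identity}
E_h(c)-E_f(u)=\sum_ic_i\mathcal D(\gamma_i)+\int p\,(v_c-\Pi_hv_c)+\tfrac12\|\Pi_hv_c-u\|^2 .
\end{equation}
The total variation of $v_c$ is at most $\sum c_eW(e)$. By Poincar\'e's inequality, the middle term is therefore bounded in modulus by $Ch\sum c_eW(e)$. For the vector computed by the algorithm, and for a minimizer of $E_h$, this is $O(h)$, because $\sum c_eW(e)\le E_h(0)+1$. It remains to find a feasible $c$ with $E_h(c)\le E_f(u)+Cl^2$.

By \eqref{eq:equal}, $\int_0^\infty\mathcal D(\partial D_t)\,dt=0$. We can thus choose levels $t_k\in((k-1)h,kh)$ at which every curve $\gamma$ of $\partial D_{t_k}$ has $\mathcal D(\gamma)=0$. Sample each $\gamma$ at equal distances between $l$ and $3l/2$, and round the samples to the grid. By Lemma~\ref{lem:flat}, the resulting points form a cycle of bends. The corresponding curve $\tilde\gamma$ is their uniform quadratic spline. Its second derivative is a second difference quotient of the rounded samples, and so
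\[
\|\tilde\gamma-\gamma\|_{W^{2,\infty}}\le C(l+h/l^2)\le Cl .
\]
The function $\alpha\mapsto\mathcal D(\gamma+\alpha(\tilde\gamma-\gamma))$ has its minimum at $0$. Since $p$ is Lipschitz, its derivative is Lipschitz for $|\alpha|\le1$, with constant at most $Cl^2W(\gamma)$. Hence $\mathcal D(\tilde\gamma)\le Cl^2W(\gamma)$. Give every $\tilde\gamma$ the weight $h$. Then $\sum c_eW(e)\le C$, and the first term in \eqref{eq:identity} is $O(l^2)$.

At most one arc of $\partial D_{t_k}$ passes through any unit disc. Otherwise, by Lemma~\ref{lem:flat}, the function $\one_{D_{t_k}}$ would drop twice along a transversal segment. The splines of level $t_k$ therefore bound a regular set $\tilde D_k$, which differs from $D_{t_k}$ only within distance $Cl$ of $\partial D_{t_k}$. Since $u$ is Lipschitz and equals $t_k$ on this boundary, the two sets differ at $x$ only if $|u(x)-t_k|\le Cl$. Thus $v_c=h\sum_k\one_{\tilde D_k}$ satisfies $|v_c-u|\le Cl$. The last term in \eqref{eq:identity} is then $O(l^2)$, which completes the proof.
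\end{proof}

\section{Conclusions}\label{sec:concl}

For nonnegative, compactly supported images with small local oscillation, the uniqueness threshold of the relaxed EE model is $8b\Lip(f)=a^2$. Strictly below it, in the sense of \eqref{eq:H1}--\eqref{eq:H2}, minimizing curves cannot cross. The model then has a unique Lipschitz solution, satisfies a comparison principle, and is solved exactly by its convex relaxation. Arbitrarily close above the threshold, both uniqueness and exactness fail for some smooth images.

Several limitations remain. We have not computed $\eps(\lambda)$ or $c_0$, and we have not decided the borderline case $\lambda=1$. The best constant in Corollary~\ref{cor:small}, where the local oscillation is not restricted separately, is at most $1/8$ but is otherwise unknown. Images with jumps or rough noise are covered only through the stability estimate in Theorem~\ref{thm:main}(4). Algorithm~\ref{alg} is much larger than HALM, and we make no claim about its practical speed or about the critical points that HALM reaches. It would be useful to find a solver with the cost of HALM and the guarantee of Theorem~\ref{thm:alg}. It is also natural to ask for the corresponding thresholds in the total rotation variation and total absolute curvature models discussed in \cite{HALM}.

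\end{document}
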